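# Retrain and Regroup: Bounds on Algorithmic Collective Action with Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A collective that plants a signal in training data competes with the background population, rival collectives, and its own members' mistakes. Karan, Kalle, Vincent and Sundaram bound its failure rate by a quantity $\beta$ computed from the sizes, overlaps and suboptimality gaps of these sources. We consider a collective that sees the model's predictions and may reassign its members between retraining rounds. Whenever their bound is informative ($\beta<1$), such a collective can drive its failure rate to zero, without growing and without seeing anyone else's data. Against a Bayes-optimal learner, failure after $T$ rounds is at most $\beta^T$, and the best worst-case rate for deterministic policies is $\Theta((\beta/T)^T)$. Against approximately optimal learners, $1-\beta$ bounds the product of the success rates over all rounds, and we determine the number of rounds that deterministic policies need up to a constant factor. Finally, we allow arbitrary coordination noise that changes with the instructions. Polylogarithmically many rounds still suffice against a Bayes-optimal learner, but such noise is provably harder to overcome than a fixed rival of the same strength.

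## 1 Introduction

People who depend on a platform's model also supply its training data, and by editing that data together they can change its predictions [HMMZ23]. Such a group rarely acts undisturbed. Other groups may use the same signal for another purpose [KVKS25], and some members will misread their instructions. Nor does the group usually act only once. Models are retrained, and members find out whether the last attempt worked.

Ostrom lists monitoring among the features of long-lived self-governing groups [Ost90]. In the algorithmic setting, monitoring can be as little as one bit per member: did my modified input receive the target label? This paper asks what that bit is worth.

Karan et al. [KKVS25] model rivals and coordination noise as additional distributions in the training mixture. Their main theorem guarantees success at least $1-\beta$, where $\beta$ has one term for each competing distribution. No sharper analysis of their strategy can remove this loss in general. The reason is that the collective spreads its effort evenly, while the opposition may be concentrated in places it does not know. Feedback lets the collective find those places. We prove three kinds of results.

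**Guarantees over many rounds.** With the same assumptions on the competing distributions and the learner, we strengthen $S\ge1-\beta$ to $S_1S_2\cdots S_T\ge1-\beta$ for every $T$, where $S_t$ is the success in round $t$. For Bayes-optimal learners, we reduce the failure rate to $\beta^T$ and then to $O((\beta/T)^T)$.

**Matching limits.** The rate $(\beta/T)^T$ is optimal up to a constant factor among deterministic policies. Randomization does not change the leading term in the number of rounds.

**A separation between noise and rivals.** The one-round bound treats the two alike. To reach failure $\delta$ against a Bayes-optimal learner, fixed rivals require about $\ln(1/\delta)/\ln\ln(1/\delta)$ rounds. Noise that follows the instructions can require $\Omega(\log(1/\delta))$ rounds, and $O(\log^3(1/\delta))$ suffice for a fixed label set.

None of these bounds depends on the size of the signal set. Section 3 gives the model, Sections 4 and 5 state the results, and the appendices contain the proofs.

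## 2 Related Work

Hardt et al. [HMMZ23] introduced signal planting and the pointwise comparison of label masses on which our Lemma 1 rests. They also study an adaptive collective in a different setting, where it observes model parameters and controls gradients. The works closest to ours are [KKVS25] and Battiloro et al. [BGN+25], which extend the planting bound to several groups. Gauthier et al. [GBJ25] give finite-sample bounds for one collective, and [BGR+26] extends them to many. From [GBJ25] we take the view that each feature has its own resistance, and the device of sending unused members outside the signal set. All of these planting results concern one training round and a strategy chosen in advance.

Our methods have relatives in other areas. Allocating a budget against unknown requirements is studied in the bandit literature [LCS14, VHRS19]. In particular, Verma et al. [VHRS19] locate unknown thresholds by binary search, with a round bound that depends on the number of arms. A $\log/\log\log$ rate arises in distributed vertex cover from a trade-off similar to ours [BCS17]. Our noise policies adapt the monotone iterations of wireless power control [FM93, Yat95]. The randomized limits use Yao's principle [Yao77], and one of them uses the $1/h$ tail familiar from online bidding [CKNY08].

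## 3 Problem Formulation

We recall the one-round model and then add feedback. Appendix A collects the notation.

### 3.1 Collective Action in One Round

The feature space $\mathcal X$ and label space $\mathcal Y$ are finite, and $\mathcal P_0$ is the base distribution. A collective has a signal $g:\mathcal X\to\mathcal X$ and a target label $y^*$. Let $\mu$ be the law of $g(x)$ for $x\sim\mathcal P_0$, and let the signal set $\mathcal X_1$ be its support. We write $\mathbb E$ for averages under $\mu$. The success of the collective against a classifier $f$ is $S=\mu\{x:f(x)=y^*\}$.

The firm trains on
$$\mathcal P=\alpha_1\mathcal P_1+\sum_{i\ne1}\alpha_i\mathcal P_i .$$
Here $\mathcal P_1$ is the collective's data, and the sum covers $\mathcal P_0$ and any rival or noisy groups $\mathcal P_2,\dots,\mathcal P_n$. For $i\neq 1$, the *overlap* $\xi_i\in[0,1]$ and *suboptimality gap* $\Delta_i\in[0,1]$ satisfy
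$$\mathcal P_i(\mathcal X_1)\le\xi_i,\qquad \mathcal P_i(x,y)-\mathcal P_i(x,y^*)\le\Delta_i\mathcal P_i(x)\quad(x\in\mathcal X_1,\ y\in\mathcal Y).\tag{1}$$

A *learner* maps distributions to classifiers. It has *tolerance* $\eta\in[0,1)$ if its output always satisfies
$$\mathcal P(x,f(x))\ge\max_y\mathcal P(x,y)-\eta\,\mathcal P(x)\qquad(x\in\mathcal X_1).$$
Tolerance zero is Bayes optimality. Define
$$\beta=\sum_{i\ne1}\frac{\alpha_i}{\alpha_1}\,\xi_i\,\frac{\Delta_i+\eta}{1-\eta},\qquad \sigma=\sum_{i\ne1}\frac{\alpha_i}{\alpha_1}\,\xi_i\,\frac{\eta}{1-\eta}.$$
Thus $\sigma$ is the part of $\beta$ that remains when all gaps vanish.

**Theorem 1** ([KKVS25, Theorems 3 and 5], in our notation). *If every member submits $(g(x),y^*)$, then $S\ge1-\beta$.*

The proof in [KKVS25] uses $\eta=\epsilon/(1-\epsilon)$ for an $\epsilon$-suboptimal classifier, and with this value $1-\beta$ is exactly their expression. A total variation bound of $\epsilon$ on each conditional label distribution instead gives $\eta=2\epsilon$, as in [BGN+25]. Using $\eta$ as the parameter covers both conventions.

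### 3.2 Collective Action with Feedback

Assume that some feature $x_\circ$ lies outside $\mathcal X_1$. An *allocation* is a function $a:\mathcal X_1\to[0,\infty)$ with $\mathbb Ea\le1$. Under it, each member submits $(x,y^*)$ with probability $a(x)\mu(x)$ and otherwise submits $(x_\circ,y^*)$. This is a randomized feature-label strategy, and $a\equiv1$ produces the data of Theorem 1. We call $a(x)$ the *bid* at $x$.

In round $t$, the collective chooses $a_t$ and the firm retrains on the current mixture. The collective then observes the failure set
$$F_t=\{x\in\mathcal X_1:f_t(x)\ne y^*\},$$
which is revealed when every member reports the outcome on their own $g(x)$. Its success is $S_t=1-\mu(F_t)$.

A *policy* chooses $a_t$ from $\mu$, the numerical parameters above, and $F_1,\dots,F_{t-1}$. It knows nothing else about the other distributions or the learner. Repeating an allocation repeats the classifier, so a success rate, once reached, can be kept. Unless stated otherwise, $0<\beta<1$.

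## 4 Feedback and Success of Collective Action

In this section the competing distributions are arbitrary but do not change between rounds. This covers rivals with fixed strategies, and members whom updated instructions never reach.

Our first result shows that the loss Theorem 1 allows in one round can be made to cover all rounds together (proof in Appendix B).

**Theorem 2 (Feature-label over many rounds).** *There is a deterministic policy, starting from $a_1\equiv1$ and using none of the numerical parameters, such that against every learner of tolerance $\eta$,*
$$\prod_{t=1}^T S_t\ \ge\ 1-\beta\qquad\text{for every }T.$$

The case $T=1$ is Theorem 1. In general, $\sum_t(1-S_t)\le\ln\frac1{1-\beta}$, and one of the first $T$ rounds has success at least $(1-\beta)^{1/T}$.

A collective that is willing to spend early rounds exploring can converge much faster. The following is our main result (proof in Appendix C).

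**Theorem 3 (Success after $T$ rounds).**

*(a) Against a Bayes-optimal learner that breaks ties by a fixed order of the labels, a deterministic policy achieves*
$$S_T\ge1-\beta^T .$$

*(b) For every $\bar\beta<1$ there is a constant $C$ with the following property. If $\beta\le\bar\beta$ and $1\le k\le T$, a deterministic policy achieves, against every learner of tolerance $\eta$,*
$$S_T\ \ge\ 1-C\left[\Big(\frac\beta k\Big)^{k}+\frac{\sigma}{T-k+1}\right].$$
*In particular, $S_T\ge1-C(\beta/T)^T$ when $\eta=0$.*

For example, at $\beta=1/2$ Theorem 1 guarantees $50\%$ success. Within ten rounds, Theorem 2 gives more than $93\%$, and Theorem 3(a) gives more than $99.9\%$.

The idea is to put the whole collective on the points that have failed so far. To keep a fraction $r$ of them failing, the opposition must reveal additional mass of about $r$. It has only $\beta$ in total, so the product of $T$ such fractions is at most about $(\beta/T)^T$. The difficulty is that this search overbids: holding every point at its successful bid could take $T$ times the collective's size. We show that the excess can be removed in time, because an opposition that prolongs the search has almost no mass left to hide.

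The same policies apply when labels cannot be edited.

**Corollary 3.1 (Feature-only).** *Let $\bar p=\mathcal P_0(y^*)$ be the frequency of the target class, and suppose $\beta<\bar p$. Theorems 2 and 3 hold for feature-only strategies with $\beta/\bar p$ and $\sigma/\bar p$ in place of $\beta$ and $\sigma$.*

The feature-only theorem of [KKVS25] assumes $\mathcal P_0(y^*\mid x)\ge p$ at every $x$. Reassigning members removes this assumption and replaces $p$ by $\bar p\ge p$.

We next show that both terms in Theorem 3(b) are needed (proof in Appendix D). "Worst case" means the supremum over instances and learners with the given parameters.

**Theorem 4 (Limits of feedback).** *Fix any parameters with $\xi_0<1$.*

*(a) Every deterministic policy has worst-case failure in round $T$ at least*
$$(1-\xi_0)\max\left\{\Big(\frac\beta T\Big)^T,\ \frac\sigma T\right\}.$$

*(b) For $T$ large enough in terms of $\beta$, every randomized policy has worst-case expected failure in round $T$ at least $(1-\xi_0)\big(\beta/(3T\ln T)\big)^T$.*

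For $T=1$ and $\xi_0=0$, part (a) shows that Theorem 1 is tight. For $\eta=0$, it matches Theorem 3(b) up to a constant factor at every horizon. For general $\eta$, choose the least $k$ with $C(\beta/k)^k\le\delta/2$ and take $T=k+\lceil2C\sigma/\delta\rceil$. Together, the theorems show that deterministic policies need
$$\Theta\!\left(\frac{\ln(1/\delta)}{\ln\ln(1/\delta)}+\frac\sigma\delta\right)$$
rounds to reach a small failure rate $\delta$, with constants depending only on $\beta$ and $\xi_0$. When $\eta=0$, the count is $(1+o(1))\ln(1/\delta)/\ln\ln(1/\delta)$, with or without randomization.

## 5 Noise That Follows the Instructions

Members who misapply instructions make different mistakes when the instructions change. Reinforcing one point may then damage another.

We model this by letting the group of size $\alpha_2$ receive instructions from the same allocation. A member told to submit $(x,y^*)$ for $x\in\mathcal X_1$ instead submits a record drawn from an unknown distribution $W_x$. A member told to stay outside the signal set submits $(x_\circ,y^*)$. Each $W_x$ satisfies (1) with $\xi_2$ and $\Delta_2$, and is otherwise arbitrary. The other distributions remain fixed. Let $\rho$ be the $i=2$ term of $\beta$. The next theorem is proved in Appendix E.

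**Theorem 5 (Feature-label with instruction-dependent noise).**

*(a) For every tolerance $\eta$, a deterministic policy achieves $\sum_{t\ge1}(1-S_t)\le\beta/(1-\beta)$.*

*(b) If $\eta=0$ and $0<\delta\le1/2$, a randomized policy reaches expected failure at most $\delta$ in*
$$O\big(\log^2(1/\delta)\,\log(|\mathcal Y|/\delta)\big)$$
*rounds. The implied constant depends only on $\beta$.*

*(c) If $\eta=0$, $\xi_0<1$ and $0<\rho<\beta$, every randomized policy has worst-case expected failure in round $T$ at least*
$$\frac{(1-\xi_0)(\beta-\rho)}{24\,T^2}\Big(\frac\rho2\Big)^{T-1}.$$

The bound in (c) decays only exponentially, so the rate $(\beta/T)^T$ cannot be attained under this kind of noise.

## 6 Discussion

### 6.1 Rivals and Noise

A fixed rival's data are present from the start, so all signal points can be examined in parallel. Noise can form a chain in which each obstacle appears only after the previous one has been overcome. This is why two sources with identical terms in Theorem 1 can take different amounts of time to defeat.

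### 6.2 Trade-offs on Size, Noise and Time

Suppose $\eta=0$ and noise is the only additional distribution. If a collective grows while its share of noisy members stays constant, the term $\rho$ in Theorem 1 does not shrink. With feedback, the condition
$$\alpha_1-\alpha_2\xi_2\Delta_2>\alpha_0\xi_0\Delta_0$$
is enough for success to approach one. Above this size, noise delays success but does not cap it.

The threshold $\beta=1$ cannot be raised in general. For $\beta>1$, Appendix D gives fixed distributions against which every allocation has failure at least $(1-\xi_0)(1-1/\beta)$.

### 6.3 Broader Impacts

Our policies need no cooperation from the firm beyond its predictions. This may help groups contesting a harmful model, and it may equally help data poisoning. In both cases, an assessment based on one training round can understate what a group can achieve.

### 6.4 Limitations and Future Work

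The gains use abilities that Theorem 1 does not require. Members must be able to observe predictions, replace earlier submissions, and submit signal points other than their own. We work with population distributions, so we do not subsume the finite-sample guarantees of [GBJ25, BGR+26], and we report no experiments. Rivals that adapt to the collective are not covered. The constant in Theorem 3(b) is large, and part (a) is the better bound at short horizons. The gap between $\log(1/\delta)$ and $\log^3(1/\delta)$ rounds in Theorem 5 remains open.

## 7 Conclusion

The quantity $\beta$ that bounds failure in one round also governs what feedback can achieve. When it is below one, a collective of fixed size can approach full success. Against fixed rivals and a Bayes-optimal learner, the optimal deterministic failure rate is of order $(\beta/T)^T$. Learner error and instruction-dependent noise both slow this convergence, but neither prevents it.

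## References

[BCS17] R. Bar-Yehuda, K. Censor-Hillel, G. Schwartzman. A distributed $(2+\epsilon)$-approximation for vertex cover in $O(\log\Delta/\epsilon\log\log\Delta)$ rounds. *Journal of the ACM*, 2017.

[BGN+25] C. Battiloro, P. Greiner, B. Nestor, O. Amezgar, F. Dominici. Algorithmic collective action with multiple collectives. arXiv:2508.19149, 2025.

[BGR+26] C. Battiloro, P. Greiner, D. Rancati, B. Nestor, O. Amezgar, F. Dominici. A statistical framework for algorithmic collective action with multiple collectives. arXiv:2605.06749, 2026.

[CKNY08] M. Chrobak, C. Kenyon, J. Noga, N. Young. Incremental medians via online bidding. *Algorithmica*, 2008.

[FM93] G. Foschini, Z. Miljanic. A simple distributed autonomous power control algorithm and its convergence. *IEEE Transactions on Vehicular Technology*, 1993.

[GBJ25] E. Gauthier, F. Bach, M. I. Jordan. Statistical collusion by collectives on learning platforms. *ICML*, 2025.

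[HMMZ23] M. Hardt, E. Mazumdar, C. Mendler-Dünner, T. Zrnic. Algorithmic collective action in machine learning. *ICML*, 2023.

[KKVS25] A. Karan, P. Kalle, N. Vincent, H. Sundaram. Sync or sink: Bounds on algorithmic collective action with noise and multiple groups. arXiv:2510.18933, 2025.

[KVKS25] A. Karan, N. Vincent, K. Karahalios, H. Sundaram. Algorithmic collective action with two collectives. *FAccT*, 2025.

[LCS14] T. Lattimore, K. Crammer, C. Szepesvári. Optimal resource allocation with semi-bandit feedback. *UAI*, 2014.

[Ost90] E. Ostrom. *Governing the Commons*. Cambridge University Press, 1990.

[VHRS19] A. Verma, M. Hanawal, A. Rajkumar, R. Sankaran. Censored semi-bandits: A framework for resource allocation with censored feedback. *NeurIPS*, 2019.

[Yao77] A. Yao. Probabilistic computations: Toward a unified measure of complexity. *FOCS*, 1977.

[Yat95] R. Yates. A framework for uplink power control in cellular radio systems. *IEEE Journal on Selected Areas in Communications*, 1995.

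## A Notation Table

| Symbol | Description |
|---|---|
| $\mu$, $\mathcal X_1$, $\mathbb E$ | Law of $g(x)$, its support, and averaging under it |
| $\alpha_i,\xi_i,\Delta_i$ | Size, overlap and gap of distribution $i$ |
| $\eta$ | Tolerance of the learner |
| $\beta$ | One-round failure bound |
| $\sigma$ | Value of $\beta$ with all gaps set to zero |
| $\rho$ | Term of $\beta$ due to instruction-dependent noise |
| $a_t,F_t,S_t$ | Allocation, failure set and success in round $t$ |
| $b,z$ | Threshold and width of its ambiguous range (Lemma 1) |
| $\ell,u$ | Recorded failed and successful bids |
| $r_+$ | $\max(r,0)$ |

## B Proof of Theorem 2

We first reduce the competing distributions to one threshold per point.

**Lemma 1.** *There are functions $b,z\ge0$ on $\mathcal X_1$, independent of the allocation, with $\mathbb Eb\le\beta$ and $\mathbb Ez\le4\sigma$, such that failure at $x$ implies $a(x)\le b(x)$ and success at $x$ implies $a(x)\ge b(x)-z(x)$.*

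*Proof.* Put $Q=\sum_{i\ne1}\alpha_i\mathcal P_i$ and
$$q(x)=\frac{Q(x)}{\alpha_1\mu(x)},\qquad d_y(x)=\frac{Q(x,y)-Q(x,y^*)}{\alpha_1\mu(x)},\qquad d=\max_{y\ne y^*}d_y .$$
Then $|d|\le q$. In units of $\alpha_1\mu(x)$, the total mass at $x$ is $a+q$, and $y^*$ leads the best other label by $a-d$. Hence failure implies $a-d\le\eta(a+q)$, and success implies $a-d\ge-\eta(a+q)$. Set
$$b=\frac{(d+\eta q)_+}{1-\eta},\qquad z=\frac{d+\eta q}{1-\eta}-\frac{d-\eta q}{1+\eta}=\frac{2\eta(d+q)}{1-\eta^2}.$$
Both implications follow by rearranging and using $a\ge0$. By (1),
$$b(x)\mu(x)\le\sum_{i\ne1}\frac{\alpha_i}{\alpha_1}\mathcal P_i(x)\frac{\Delta_i+\eta}{1-\eta},$$
and summing over $\mathcal X_1$ gives $\mathbb Eb\le\beta$. Similarly, $0\le z\le4\eta q/(1-\eta)$ gives $\mathbb Ez\le4\sigma$. ∎

A group that places only the label $y^*$ on $\mathcal X_1$ lowers $d+\eta q$ and leaves $d+q$ unchanged. As in [BGN+25], such allies may therefore be omitted from $\beta$ and $\sigma$ in Theorems 2 and 3.

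*Proof of Theorem 2.* Start with $\ell_0=0$. In round $t$, set
$$c_t=1-\mathbb E\ell_{t-1},\qquad a_t=\ell_{t-1}+c_t,\qquad \ell_t=\ell_{t-1}+c_t\mathbf 1_{F_t}.$$
Each $\ell_t(x)$ is zero or a bid that failed at $x$, so $\ell_t\le b$. By induction, $c_t\ge1-\beta>0$ and $a_t$ is an allocation. Moreover,
$$c_{t+1}=c_t-c_t\mu(F_t)=c_tS_t.$$
Since $c_1=1$, we obtain $\prod_{t\le T}S_t=c_{T+1}\ge1-\beta$. ∎

## C Proof of Theorem 3 and Corollary 3.1

We store a value $\ell(x)$, initially zero, and a value $u(x)$, initially undefined. To *probe* $x$ is to place a bid there and record the outcome. A failed bid becomes $\ell(x)$ and a successful bid becomes $u(x)$. Every probe below is at least $\ell(x)$, and at most $u(x)$ when that is defined. By Lemma 1,
$$\ell\le b,\qquad u\ge b-z .$$
In particular, all increases of $\mathbb E\ell$ add up to at most $\beta$.

Let $U$ be the set of points with no successful probe so far. A *climb of mass $s$* probes $U$ at $\ell+s/\mu(U)$. If it raises $\mathbb E\ell$ by $\gamma$, then
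$$\mu(U_{\rm new})=\mu(U)\,\gamma/s. \tag{2}$$
The points leaving $U$ contribute at most $s$ to the integral of $u-\ell$. Climbs are skipped once $U$ is empty, in which case the bounds on $\mu(U)$ below hold trivially.

### Part (a)

Make $T$ climbs of mass $1/T$, bidding $u$ outside $U$. Each round adds at most $1/T$ to $\mathbb Ea$, so every round is feasible. The prediction at $x$ depends only on $a(x)$, so points outside $U$ keep succeeding. By (2) and the AM–GM inequality,
$$1-S_T\le T^T\gamma_1\cdots\gamma_T\le\beta^T.\qquad∎$$

### Part (b)

Let $\kappa=(1-\bar\beta)/6$ and $\lambda_k=(1+\ln k)/k$. Choose $k_0\ge4$, depending only on $\kappa$, so that
$$4\lambda_k\le\kappa\quad\text{and}\quad k(4\lambda_k/\kappa)^2\le2\kappa\qquad\text{for all }k\ge k_0.\tag{3}$$
Assume first that $k\ge k_0$. Before round $k$, points that are not being probed receive bid zero and their outcomes are ignored.

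**Step 1: search.** In round $t$, climb with mass $s_t=1-\mathbb E[\ell\mathbf 1_U]$. Since $\ell$ is constant on $U$, this bids $1/\mu(U)$ on $U$ and is feasible. Let $\gamma_t$ be the increase in $\mathbb E\ell$, let $L_t=\gamma_1+\dots+\gamma_t$, and let $U_t$ be the set $U$ after round $t$.

The fraction of $U_{t-1}$ that remains is $r_t=\gamma_t/s_t$. We have $s_1=1$, $s_{t+1}=1-r_t$ and $s_t\ge1-L_{t-1}>0$. Therefore
$$1-L_t=1-L_{t-1}-r_ts_t\le(1-L_{t-1})\,s_{t+1}.$$
It follows that $s_1\cdots s_t\ge1-L_{t-1}\ge1-\beta$, and (2) gives
$$\mu(U_t)\le\frac{\gamma_1\cdots\gamma_t}{1-\beta}\le\frac{(L_t/t)^t}{1-\beta}.\tag{4}$$
Stop at the first round $\tau\ge1$ for which $\mu(U_\tau)\le(\beta/k)^k/(1-\beta)$ or $\tau=k-3$. Write $j=k-\tau\ge3$.

We claim that the unrevealed mass $R=\beta-L_\tau$ satisfies
$$R\le(j+1)\lambda_k.\tag{5}$$
If $\tau=1$, the right side is at least one. Otherwise, put $m=\tau-1=k-j-1$. The search did not stop in round $m$, so (4) gives $(L_m/m)^m>(\beta/k)^k$. Using $e^{-x}\ge1-x$,
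$$L_\tau\ge L_m>\frac{m\beta}k\Big(\frac\beta k\Big)^{(j+1)/m}\ge\beta-\frac{j+1}{k}\,\beta\Big(1+\ln\frac k\beta\Big).$$
The function $\beta(1+\ln(k/\beta))$ is increasing on $(0,1]$, so it is at most $1+\ln k$. This proves (5).

**Step 2: remove the overbids.** Fix $D=\mathcal X_1\setminus U_\tau$ and let $G=\mathbb E[(u-\ell)\mathbf 1_D]$. Initially $G\le\tau\le k$. In each of the $j-1$ rounds $\tau+1,\dots,k-1$, as long as $G>2\kappa$, probe $D$ at
$$\ell+\frac\kappa G\,(u-\ell).$$
Suppose this raises $\mathbb E[\ell\mathbf 1_D]$ by $\gamma'$. The successful points contribute at most $\kappa$ to the new gap $G'$, and the failed points contribute at most $G\gamma'/\kappa$. So $G'\le\kappa+G\gamma'/\kappa$. If $G'>2\kappa$, this implies $G'\le2G\gamma'/\kappa$.

The increments $\gamma'$ sum to at most $R$. If the gap still exceeded $2\kappa$ after all $j-1\ge2$ rounds, then AM–GM, (5), $(j+1)/(j-1)\le2$ and (3) would give
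$$2\kappa<k\Big(\frac{2R}{(j-1)\kappa}\Big)^{j-1}\le k\Big(\frac{4\lambda_k}\kappa\Big)^{j-1}\le2\kappa,$$
a contradiction. Hence $G\le2\kappa$ before round $k$.

Alongside these probes, make climbs of mass $\kappa$ in rounds $k-2$ and $k-1$, and make one more in round $k$. Since $U$ and $D$ are disjoint, each of the rounds $\tau+1,\dots,k-1$ costs at most $\mathbb E\ell+2\kappa\le1$.

Let $U^*$ be the set $U$ after round $k$. Then
$$\mu(U^*)\le\frac{(\beta/k)^k}{(1-\beta)\kappa^3}.\tag{6}$$
If $\tau<k-3$, this follows from the stopping rule. If $\tau=k-3$, then (2) and (4) bound $\mu(U^*)$ by $\gamma_1\cdots\gamma_k/((1-\beta)\kappa^3)$, where the $k$ increments from climbs sum to at most $\beta$. Now apply AM–GM.

**Step 3: deploy and repair.** Freeze $\ell$ and $u$ at their values before round $k$. Let $v$ equal the bid of the last climb on $U$, and let $v=u$ elsewhere. Then $v\ge\ell$ and
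$$\mathbb E(v-\ell)\le2\kappa+3\kappa=5\kappa.\tag{7}$$
In round $k$, bid $v$ on $U$ and $v+\kappa$ elsewhere. In each later round $t$, bid zero on $U^*$ and $v+\kappa(1+\nu_t)$ elsewhere, where $\nu_t(x)$ counts the failures at $x$ in rounds $k,\dots,t-1$.

For $x\notin U^*$, the bid $v(x)$ has succeeded at some time up to round $k$, so $v(x)\ge b(x)-z(x)$. The $i$-th failure at $x$ from round $k$ onward occurs at bid $v(x)+\kappa i$, which must be at most $b(x)$. Thus, outside $U^*$,
$$\kappa\nu_t\le(b-v)_+\le\min\{z,\ b-\ell\}.$$
The second bound and (7) show that every round from $k$ onward costs at most $\mathbb E(v-\ell)+\mathbb Eb+\kappa\le\beta+6\kappa\le1$. The first bound gives
$$\sum_{t=k}^T\mu(F_t\setminus U^*)\le4\sigma/\kappa .$$
So some $t\in[k,T]$ has
$$\mu(F_t)\le\mu(U^*)+\frac{4\sigma}{\kappa(T-k+1)}.$$
The collective can check this inequality. It repeats the first allocation that satisfies it through round $T$. Together with (6), this proves the claim for $k\ge k_0$.

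**Short searches.** For $k<k_0$, replace Steps 1 and 2 by $k$ climbs of mass $\kappa/k$, the last in round $k$. Each climb costs at most $\beta+\kappa$, and (7) still holds. By (2) and AM–GM,
$$\mu(U^*)\le(\beta/\kappa)^k\le(k_0/\kappa)^{k_0}(\beta/k)^k.$$
Step 3 is unchanged. We may therefore take
$$C=\max\Big\{\frac1{(1-\bar\beta)\kappa^3},\ \Big(\frac{k_0}\kappa\Big)^{k_0},\ \frac4\kappa\Big\}.\qquad∎$$

*Proof of Corollary 3.1.* Members whose label is $y^*$ follow the allocation. All others change their features to $x_\circ$. No label changes, and the collective's mass at $(x,y^*)$ is $\alpha_1\bar p\,a(x)\mu(x)$ for $x\in\mathcal X_1$. Lemma 1 and the preceding proofs apply with $\alpha_1\bar p$ in place of $\alpha_1$. ∎

## D Proof of Theorem 4

**The instances.** Use two labels. The features are a set $V$ of $N$ points, a disjoint copy $V'$, and two further points $x_*$ and $x_\circ$. The signal $g$ maps $V'$ bijectively onto $V$ and sends everything else to $x_*$.

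Given $\pi:V\to[0,1]$ with $\sum\pi\le1$, let each $\mathcal P_i$, $i\ne1$, put mass $\xi_i\pi(x)$ on $x\in V$, mass $1-\xi_i$ uniformly on $V'$, and the remainder on $x_\circ$. Labels outside $V$ are $y^*$. Whatever $\pi$ is, $\mu$ gives mass $(1-\xi_0)/N$ to each point of $V$ and mass $\xi_0$ to $x_*$. Our learners always predict $y^*$ at $x_*$.

Write $A(x)=a(x)\mu(x)$, so that $\sum_VA\le1$. We use two labelings of $V$, whose properties follow from the calculation in Lemma 1.

- *Opposed labels.* Each $\mathcal P_i$ favors the wrong label by exactly $\Delta_i$. The wrong prediction is then permitted exactly when $A(x)\le\beta\pi(x)$. So for any $B\ge0$ with $\sum B\le\beta$, some admissible instance and learner fail exactly on $\{x\in V:A(x)\le B(x)\}$.
- *Balanced labels.* Each $\mathcal P_i$ splits its labels evenly. Predicting $y^*$ is always permitted, and the wrong prediction is permitted when $A(x)\le\sigma\pi(x)$.

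The construction also makes sense for $\beta>1$. With $B\equiv\beta/N$, at most a fraction $1/\beta$ of $V$ succeeds, which proves the claim in Section 6.2.

### Part (a)

Take a positive rational $r\le\beta/T$, and choose $N$ so that $r^tN$ is an integer for every $t\le T$. Start with $U_0=V$ and $B_0=0$. Given $A_t$, let $U_t$ consist of the $r|U_{t-1}|$ points of $U_{t-1}$ with the smallest values of $A_t$. Set
$$B_t=\max\{B_{t-1},A_t\mathbf 1_{U_t}\},$$
and report $F_t=\{A_t\le B_t\}$.

Since $\sum_{U_t}A_t\le r$, we have $\sum B_T\le Tr\le\beta$. After round $t$, thresholds rise only inside $U_t\subseteq F_t$. Hence $F_t=\{A_t\le B_T\}$ for every $t$, and all reports agree with one fixed instance with opposed labels. Its failure in round $T$ is at least $(1-\xi_0)r^T$. Let $r$ tend to $\beta/T$.

For the second term, assume $\sigma>0$ and take a positive rational $r\le\sigma/T$ with $rN$ an integer. Report as $F_t$ the $rN$ points of $V$ with the smallest $A_t$, breaking ties by index. Define $\pi=\sigma^{-1}\max_{t\le T}A_t\mathbf 1_{F_t}$, which has sum at most $Tr/\sigma\le1$. With balanced labels, every report is permitted.

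Equal allocations receive equal reports, and distinct allocations give distinct mixtures. So the reports come from a single learner, which we take to be Bayes optimal on all other distributions. Every round has failure $(1-\xi_0)r$. Let $r$ tend to $\sigma/T$. ∎

### Part (b)

Put $c=\beta/(2T\ln T)$, $\Lambda=T\ln(1+1/c)$ and $M=ce^{\Lambda+1}$. Draw the values $NB(x)\in[c,M]$ independently with
$$\Pr(NB(x)\ge h)=c/h\qquad(c\le h\le M).$$
Their mean is $c(\Lambda+2)$, which is less than $\beta$ for large $T$. Fix the policy's random choices, extend it arbitrarily to all histories, and report the failure sets $\{A_t\le B\}$. Write $\mathbf E$ for expectation over $B$ and an independent uniform point $x\in V$.

Consider the modified run in which $x$ is always reported as failing and all other points are reported truthfully. Let $h_t$ be the value of $NA_t(x)$ in this run, and put $H_0=c$ and $H_t=\max\{H_{t-1},h_t\}$. These quantities are independent of $B(x)$. If $NB(x)\ge H_{t-1}$, the true run makes the same first $t$ allocations. The budget constraint therefore gives
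$$1\ge\mathbf E[NA_t(x)]\ge\mathbf E\Big[\frac{c\,h_t}{H_{t-1}}\mathbf 1\{H_{t-1}\le M\}\Big].$$

Let $Z_t=H_t/H_{t-1}$ if $H_{t-1}\le M$, and $Z_t=1$ otherwise. Then $\mathbf EZ_t\le1+1/c$. By Jensen's inequality, the nonnegative variable $\sum_{t\le T}\ln Z_t$ has mean at most $\Lambda$. It exceeds $\Lambda+1$ whenever $H_T>M$, so Markov's inequality gives $\Pr(H_T\le M)\ge1/(\Lambda+1)$.

On this event, $x$ fails in every round with conditional probability at least $c/M$. The expected fraction of $V$ that fails in round $T$ is thus at least
$$\frac{(1+1/c)^{-T}}{e(\Lambda+1)}>\Big(\frac\beta{3T\ln T}\Big)^T$$
for large $T$. This estimate does not depend on $N$. By the law of large numbers, the probability of an inadmissible draw, with $\sum B>\beta$, tends to zero as $N\to\infty$. Averaging over the policy's random choices and taking $N$ large gives an admissible instance with the claimed failure. ∎

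## E Proof of Theorem 5

Define $b$ and $d_y$ as in Lemma 1, using only the fixed distributions. Then $\mathbb Eb\le\beta-\rho$. Define a nonnegative matrix on $\mathcal X_1$ by
$$K(x,x')=\frac{\alpha_2\mu(x')}{\alpha_1\mu(x)}\cdot\frac{\Delta_2+\eta}{1-\eta}\,W_{x'}(x).$$
The overlap bound gives $K(x,x)\le\rho$ and $\mathbb E[Kw]\le\rho\,\mathbb Ew$ for every $w\ge0$. Including the noisy records in the calculation of Lemma 1 shows that failure at $x$ implies $a(x)\le b(x)+(Ka)(x)$.

### Part (a)

Bid $a_t=(1-\beta)(1+\nu_t)$, where $\nu_t(x)$ counts the failures at $x$ before round $t$. Suppose $a_1,\dots,a_t$ are feasible. If $x$ has failed by round $t$, its latest failed bid equals $(1-\beta)\nu_{t+1}(x)$. The allocations are nondecreasing, so
$$(1-\beta)\nu_{t+1}\le b+Ka_t .$$
Averaging gives $(1-\beta)\mathbb E\nu_{t+1}\le\beta$. Thus $a_{t+1}$ is feasible, and $\sum_{s\le t}(1-S_s)=\mathbb E\nu_{t+1}\le\beta/(1-\beta)$. ∎

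### Part (b)

Now $\eta=0$. For $y\ne y^*$, put
$$K_y(x,x')=\frac{\alpha_2\mu(x')}{\alpha_1\mu(x)}\big(W_{x'}(x,y)-W_{x'}(x,y^*)\big),\qquad \Gamma_y(a)=d_y+K_ya-a .$$
We have $K_y\le K$ entrywise and $d_y\le b$. At any point, failure implies $\max_y\Gamma_y(a)\ge0$, and success implies $\max_y\Gamma_y(a)\le0$.

Set $\kappa=(1-\beta)/6$ and $\theta=1-\kappa$. Then $\theta-\rho\ge5\kappa$ and $\rho/\theta\le1-5\kappa$. Choose
$$J=\Big\lceil\frac1{5\kappa}\ln\frac1{\kappa^2\delta}\Big\rceil,\quad \lambda=\frac{\kappa^3\delta}J,\quad M=\Big\lceil\frac1\kappa\ln\frac{3J}{\lambda\delta}\Big\rceil,\quad m=\Big\lceil4\ln\frac{3|\mathcal Y|}\delta\Big\rceil .$$

**Step 1: a test for small margins.** Draw independent uniform sign vectors $\zeta^1,\dots,\zeta^m\in\{\pm1\}^{\mathcal X_1}$ once, at the start. Call $x$ *good* if for every $y\ne y^*$ there is a $j$ with
$$(K_y\zeta^j)(x)-\zeta^j(x)\ge1-\rho.\tag{8}$$
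Inequality (8) holds whenever $\zeta^j(x)=-1$ and $\sum_{x'\ne x}K_y(x,x')\zeta^j(x')\ge0$. By independence and symmetry, this has probability at least $1/4$. The points that are not good therefore have expected measure at most $|\mathcal Y|(3/4)^m\le\delta/3$. The rest of the argument holds for every choice of signs.

To *test* a function $v\ge0$, play $v+\kappa+\kappa\zeta^j$ for $j=1,\dots,m$, and *flag* each point that fails at least once. This is feasible if $\mathbb Ev\le1-2\kappa$. Define, pointwise,
$$\Phi(v)=\max_{j,\ y\ne y^*}\Gamma_y(v+\kappa+\kappa\zeta^j).$$
Flagged points have $\Phi(v)\ge0$, and all other points have $\Phi(v)\le0$. Since $K_y\le K$ and $0\le\kappa+\kappa\zeta^j\le2\kappa$,
$$\Phi(v+w)\le\Phi(v)+Kw-w\quad(w\ge0),\qquad \mathbb E\,\Phi(0)_+\le\beta-\rho+2\kappa.\tag{9}$$

**Step 2: the policy.** Start with $v=0$ and an active set $Z=\mathcal X_1$. Run $J$ epochs, each as follows.

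1. Set $w_0=\lambda\mathbf 1_Z$.
2. For $i=0,\dots,M$, test $v+w_i$. If $i<M$, form $w_{i+1}$ by dividing $w_i$ by $\theta$ at the points flagged in every test of this epoch so far, leaving it unchanged elsewhere.
3. Remove from $Z$ the points flagged in all $M+1$ tests, and replace $v$ by $v+w_M$.

After the last epoch, play $v+\kappa$. The total number of rounds is $J(M+1)m+1$, which has the stated order.

**Step 3: progress in one epoch.** Let $\Psi=\mathbb E[\Phi(v)_+\mathbf 1_Z]$ at the start of an epoch, and let $\Psi'$ be its value at the end.

Fix $x\in Z$ and $i\le M$, and write $w_i(x)=\lambda\theta^{-h}$ with $h\le i$. If $h\ge1$, then $x$ was flagged in test $h-1$, and (9) gives
$$\theta w_i(x)=w_{h-1}(x)\le\Phi(v)(x)+(Kw_{h-1})(x).$$
In all cases, including $h=0$,
$$\theta w_i(x)\le\lambda+\Phi(v)_+(x)+(Kw_h)(x).\tag{10}$$
Since $w_h\le w_i$ and $w_i$ vanishes outside $Z$, averaging yields
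$$(\theta-\rho)\,\mathbb Ew_i\le\lambda+\Psi.\tag{11}$$
This uses only the tests before test $i$.

Now take $i=M$ and suppose $x$ stays active. Then $h$ is the first test that did not flag $x$, so (9) gives
$$\Phi(v+w_M)_+(x)\le\big(K(w_M-w_h)\big)(x).\tag{12}$$
Add (12) to (10) at the points that stay active, use (10) alone at the removed points, and average. Also average (12) by itself. The results are
$$(\theta-\rho)\,\mathbb Ew_M+\Psi'\le\lambda+\Psi,\qquad \Psi'\le\rho\,\mathbb Ew_M.\tag{13}$$
Eliminating $\mathbb Ew_M$ gives
$$\Psi'\le\frac\rho\theta(\Psi+\lambda)\le(1-5\kappa)(\Psi+\lambda).\tag{14}$$

**Step 4: feasibility.** Suppose all tests before the current one were feasible. Sum the first inequality of (13) over the completed epochs and add (11). By (9),
$$(\theta-\rho)\,\mathbb E(v+w_i)\le J\lambda+\beta-\rho+2\kappa\le1-\rho-3\kappa\le(1-2\kappa)(\theta-\rho).$$
So the current test is feasible. By induction all tests are feasible, and so is the final allocation.

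**Step 5: the final failure rate.** A removed point has $w_M=\lambda\theta^{-M}$ in the epoch of its removal, and $\mathbb Ew_M\le1$. The removed points therefore have total measure at most $J\theta^M/\lambda\le\delta/3$.

Initially $\Psi\le1$, so (14) shows that at the end
$$\Psi\le e^{-5\kappa J}+\frac{\lambda}{5\kappa}\le2\kappa^2\delta.$$
Suppose a good point $x$ fails under $v+\kappa$. Then $\Gamma_y(v+\kappa)(x)\ge0$ for some $y$. Since $\Gamma_y$ is affine, (8) gives $\Phi(v)(x)\ge\kappa(1-\rho)\ge6\kappa^2$. By Markov's inequality, the active good points that fail have measure at most $\delta/3$. Adding the removed points and the points that are not good bounds the expected failure by $\delta$. ∎

### Part (c)

Use the features and the notation $A=a\mu$ of Appendix D. Put
$$B_j=\frac{\beta-\rho}2\Big(\frac\rho2\Big)^{j-1},\qquad N=T+\lceil4T^2/B_T\rceil,$$
and choose distinct points $x_1,\dots,x_T\in V$ uniformly at random.

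For the fixed distributions, take $\pi(x_j)=B_j/(\beta-\rho)$ and $\pi=0$ elsewhere, so that $\sum\pi\le1$. Each fixed $\mathcal P_i$ favors the wrong label by $\Delta_i$ at $x_1$, and favors $y^*$ by $\Delta_i$ at $x_2,\dots,x_T$. For $j<T$, let $W_{x_j}$ put mass $\xi_2$ on $x_{j+1}$, favoring the wrong label there by $\Delta_2$. All remaining noise goes to $x_\circ$. The learner is Bayes optimal and breaks ties in favor of $y^*$. Then
$$x_1\text{ fails}\iff A(x_1)<B_1,\qquad x_{j+1}\text{ fails}\iff A(x_{j+1})+B_{j+1}<\rho A(x_j),$$
and no other point fails. Since $\rho B_j=2B_{j+1}$, induction shows that success at all of $x_1,\dots,x_t$ requires $A(x_t)\ge B_t$.

Fix the policy's random choices. Let $E_t$ be the event that $A_t(x_j)\le B_T/2$ for all $j\ge t$. On $E_t$, at least one of $x_1,\dots,x_t$ fails in round $t$, and all of $x_{t+1},\dots,x_T$ succeed. Consequently, on $E_1\cap\dots\cap E_{t-1}$, the allocation $A_t$ agrees with one determined by $x_1,\dots,x_{t-1}$ alone. That allocation exceeds $B_T/2$ at no more than $2/B_T$ points.

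A union bound now gives
$$\Pr(E_1\cap\dots\cap E_{t-1}\cap E_t^c)\le\frac{2T}{B_T(N-T)}\le\frac1{2T}.$$
So $E_T$ holds with probability at least $1/2$, and the expected failure in round $T$ is at least $(1-\xi_0)/(2N)$. Since $N\le6T^2/B_T$, this is at least the stated bound. Averaging over the policy's random choices shows that some fixed instance attains it. ∎
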